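# The Exact Watermarking Budget for Protecting an Unstable LQG System against Sensor Replacement Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical watermarks are usually designed to raise the detection rate or to shorten the mean detection delay. For an open-loop unstable plant, neither criterion controls the harm done before the alarm. We study that harm directly, as the expected linear quadratic Gaussian (LQG) cost from the onset of an attack to recovery. From its onset, the attacker replaces a fixed set of sensors with arbitrary causal fake data. It sees everything the controller receives, but neither the inputs nor the readings it suppresses. We minimize the worst-case damage over all randomized controllers and detectors whose average attack-free cost exceeds the optimum by at most $\delta$ and whose mean time between false alarms is at least $\tau$. As $\tau\to\infty$, the exponential growth rate of the minimal damage equals the positive part of the value of a convex log-determinant program. When that value is negative, the damage is at most polynomial in $\tau$. For attacks on all sensors there is a finite critical budget. Below it, the damage is exponential in $\tau$. Above it, with input amplitudes unconstrained, the damage is $(2/\kappa+o(1))\log\tau$, where $\kappa$ is an explicit squared $H_\infty$ norm that does not depend on the budget.

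## I. Introduction

A networked control system receives its measurements over links that an adversary may overpower or take over. In a deception attack the controller is given fabricated measurements, and the feedback loop is in effect cut. Physical watermarking counters this by adding a secret random signal to the input and checking that the measurements respond to it. The watermark degrades the control, so the designer must decide how much to pay.

Naha, Teixeira, Ahlén and Dey [1] treat this as a quickest detection problem. They express the asymptotic mean delay of a cumulative sum (CUSUM) test as the logarithm of the average run length (ARL) divided by a Kullback–Leibler divergence (KLD). They then choose an independent and identically distributed (iid) watermark that maximizes the KLD within an LQG budget. Their reason for seeking a short delay is to limit damage, and their main example is an unstable plant whose state diverges during the attack. We address the question behind that design: what is the least damage a given budget can guarantee, and which budget is enough?

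### A. Related Work

Watermarking was introduced against replay attacks in [2] and optimized over stationary Gaussian signals in [3]. The dynamic watermarking tests of [4], [5] constrain attacks that remain undetected forever. In [6], a watermark is switched on only when an attack appears likely, with mean delay as the criterion. Divergence-based limits on stealth appear in [7], [8]. Unstable plants are known to admit stealthy additive attacks of unbounded effect [9], which intermittent authentication can prevent [10]. We know of no earlier characterization of the least damage before the alarm over all watermarking controllers and detectors.

Several ideas that we use come from elsewhere. Poor [11] studied an exponential delay penalty for iid observations with known distributions. His optimal rule is a CUSUM with added drift, and he showed that the ordinary CUSUM can be arbitrarily worse. Sahai and Mitter [12] compare an error exponent with the growth rate of a plant in stabilization over noisy channels. That mutual information limits protection against impersonation goes back to Simmons [13].

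Our covariance constraints are those developed for Gaussian feedback capacity [14] and for communication through LQG systems [15], where tightness was proved in [16]. Lemma 3 below is a causal instance of the principle that a likelihood ratio against a reverse information projection has mean at most one [17]. Rare but intense probing is used in dynamic sampling [18] and in feedback coding [19]. We prove the versions of these ideas that we need.

### B. Motivations and Contributions

Suppose an attack hides a mode with growth factor $\rho>1$ and survives $t$ steps with probability $e^{-\mathcal I t}$. Step $t$ then contributes about $(\rho^2e^{-\mathcal I})^t$ to the expected cost. The damage therefore depends on the tail of the delay and not on its mean. Our results hold for the persistent replacement attacks of Section II-B and are asymptotic in the ARL $\tau$.

(i) For any family of vulnerable sensor sets, at least one of which hides an unstable mode, a single convex program gives the exact exponential growth rate of the minimax damage. When its value is negative, the damage is at most polynomial in $\tau$ (Theorem 1). The lower bound covers nonlinear, non-Gaussian and adaptive defences.

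(ii) For attacks on all sensors, and any budget above the critical one, the minimax damage is $(2/\kappa+o(1))\log\tau$ (Theorem 2). The defence that attains this uses rare inputs of large amplitude.

(iii) For the same attacks, under the controller stability assumption of [1], a fixed iid Gaussian watermark has at least polynomial damage with every detector. We also find its exact exponential growth rate (Theorem 3).

(iv) We give two watermarks with equal cost and equal KLD whose damages are polynomial and exponential, respectively. We also give a plant for which adding an honest sensor makes every budget insufficient.

### C. Paper Organization

Section II gives the plant and attack models. Section III defines the defences, the damage and the convex program. Section IV states the theorems, Section V works out examples, and Section VI concludes. The main proofs are in the appendices.

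### D. Notations

Logarithms are natural. The letter $c$ denotes positive constants that may change from line to line. They never depend on $\tau$, the time, the onset or the attacker's kernels. An empty determinant or density equals one.

| Symbol | Description |
|---|---|
| $\lvert x\rvert_M^2$ | $x^TMx$ |
| $\lVert\cdot\rVert_q$ | $L^q$ norm of a random vector |
| $\preceq$ | positive semidefinite order |
| $\phi(\cdot\,;\Sigma)$ | density of $\mathcal N(0,\Sigma)$ |
| $y^V,\ C_V,\ \Psi_V$ | entries, rows and principal submatrix indexed by $V$ |
| $\Psi_{V\mid V^c}$ | Schur complement of $\Psi_{V^c}$ in $\Psi$ |
| $\mathbb P_\infty,\ \mathbb P_\nu$ | law without an attack, and with an attack starting at $\nu$ |

## II. System and Attack Model

### A. System Model during Normal Operations

For $k\ge0$, the plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and $y_k\in\mathbb R^m$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are all independent. The stage cost is $J_k=|x_k|_W^2+|u_k|_U^2$. We assume throughout that $Q,R,W,U\succ0$, that $(A,B)$ is stabilizable, and that $(A,C)$ is detectable.

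Let $P$ and $S$ be the stabilizing solutions of the prediction and control Riccati equations, so that $P\succeq Q$ and $S\succeq W$. We take $x_0\sim\mathcal N(0,P)$, independent of the noises. Put
$$\Sigma=CPC^T+R,\quad K=PC^T\Sigma^{-1},\quad H=B^TSB+U,\quad L=-H^{-1}B^TSA, \tag{2}$$
$$A_c=A+BL,\qquad A_o=A-AKC,\qquad F=A_c(I-KC)=A_o+BL(I-KC). \tag{3}$$
The matrices $A_c$ and $A_o$ are stable. The controller matrix $F$ need not be.

Let $\bar y_k$ be the received measurement, which equals $y_k$ during normal operation. The Kalman filter starts from $\hat x_0=0$ and computes
$$\gamma_k=\bar y_k-C\hat x_k,\qquad \hat x_{k|k}=\hat x_k+K\gamma_k,\qquad \hat x_{k+1}=A\hat x_{k|k}+Bu_k. \tag{4}$$

### B. Attack Strategy and Changes in System Model

Fix a family $\mathcal V$ of nonempty subsets of $\{1,\dots,m\}$. An attack consists of a set $V\in\mathcal V$, a deterministic onset $\nu\ge0$, and arbitrary probability kernels $\mu_k$. For $k\ge\nu$, the honest sensors deliver $\bar y_k^{V^c}=y_k^{V^c}$. The other sensors deliver
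$$\bar y_k^V=z_k\sim\mu_k(\,\cdot\mid \bar y_0,\dots,\bar y_{k-1},\bar y_k^{V^c}),$$
drawn with fresh randomness. The attacker knows the plant and the defence, but not the defender's private random variables. This class includes the autoregressive attacks of [1], replay attacks, and simulations of the closed loop.

**Remark 1.** The attacker does not read the suppressed values $y_k^V$. If it could, it could send $y_k^V-C_VA^{k-\nu}x$ for a small $x$ that the honest sensors cannot observe. Under any input, the data would then be those of an unattacked plant whose state at time $\nu$ is shifted by $-x$. This is the obstruction identified in [9].

Let $\rho_V$ be the spectral radius of $A$ on the unobservable subspace of $(A,C_{V^c})$, with $\rho_V=0$ if that subspace is trivial. We assume throughout that
$$\mathcal V_+=\{V\in\mathcal V:\rho_V>1\}\ne\emptyset .$$

The fake data carry no new information about the state. Under attack, the law of $x_{\nu+j}$ given the defender's past is therefore Gaussian. It is computed by the *honest filter*, the Kalman filter that starts from $(\hat x_\nu,P)$ and uses only the sensors in $V^c$. Its covariances satisfy $P_0^V=P$ and
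$$\Sigma_j^V=C_{V^c}P_j^VC_{V^c}^T+R_{V^c},\qquad P_{j+1}^V=A\big(P_j^V-P_j^VC_{V^c}^T(\Sigma_j^V)^{-1}C_{V^c}P_j^V\big)A^T+Q. \tag{5}$$
Write $\check\gamma_{\nu+j}^{\nu}$ for its innovations. The errors of this filter do not depend on the inputs. Hence, with or without the attack, these innovations are independent $\mathcal N(0,\Sigma_j^V)$ vectors, independent of all that the defender knows before time $\nu$.

Since $P_1^V\succeq P$, both sequences in (5) are nondecreasing. The matrices $\Sigma_j^V$ depend only on the observable quotient of $(A,C_{V^c})$, so they have a finite limit $\Sigma^V$. Moreover,
$$\operatorname{tr}P_j^V\ge c\rho_V^{2j}. \tag{6}$$
Indeed, as $P\succ0$, the error $x_\nu-\hat x_\nu$ has an independent isotropic Gaussian summand on the unobservable subspace. The honest filter never corrects this summand, and $A^j$ propagates it.

## III. Watermarking Based Defence Mechanisms and Damage before Detection

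### A. Physical Watermarking

At each step the defender may draw private random variables. Let $\mathcal F_k$ be generated by these variables and the received measurements up to time $k$. A *defence* is any $\mathcal F_k$-measurable choice of an input $u_k$ and an alarm bit $\alpha_k\in\{0,1\}$. Operation continues after a false alarm. The *watermark* is $e_k=u_k-L\hat x_{k|k}$, so that
$$\hat x_{k+1}=F\hat x_k+A_cK\bar y_k+Be_k. \tag{7}$$
Under $\mathbb P_\infty$, for every defence, $\gamma_k\sim\mathcal N(0,\Sigma)$ is independent of $\mathcal F_{k-1}$.

Let $J^*$ be the optimal average LQG cost. A defence is *$(\delta,\tau)$-admissible* if
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E_\infty J_k\le J^*+\delta,\qquad \limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E_\infty\alpha_k\le\frac1\tau. \tag{8}$$
The control Riccati equation gives
$$J_k+|x_{k+1}|_S^2-|x_k|_S^2=|u_k-Lx_k|_H^2+2w_k^TS(Ax_k+Bu_k)+|w_k|_S^2. \tag{9}$$
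Under $\mathbb P_\infty$ the error $x_k-\hat x_{k|k}$ is independent of $\mathcal F_k$. For square-integrable inputs it follows that
$$\sum_{k<N}\mathbb E_\infty J_k+\mathbb E_\infty|x_N|_S^2=\operatorname{tr}(SP)+NJ^*+\sum_{k<N}\mathbb E_\infty|e_k|_H^2. \tag{10}$$

### B. Damage before Detection

Let $T=\inf\{k\ge\nu:\alpha_k=1\}$. The *damage* of an attack is
$$\mathcal D=\mathbb E_\nu\Big[\sum_{k=\nu}^{T-1}J_k+|x_T|_S^2\,1\{T<\infty\}\Big]. \tag{11}$$
The last term is the regulator's cost of returning the state to the origin. Define
$$\mathcal D^*(\delta,\tau)=\inf_{(\delta,\tau)\text{-admissible defences}}\ \ \sup_{V\in\mathcal V,\ \nu,\ (\mu_k)}\mathcal D .$$

We need two consequences of (11). The first is the identity, valid in $[0,\infty]$,
$$\mathcal D=\mathbb E_\infty|x_\nu|_S^2+\mathbb E_\nu\sum_{k=\nu}^{T-1}\big(|u_k-Lx_k|_H^2+\operatorname{tr}(SQ)\big). \tag{12}$$
To see it, sum (9) over $\nu\le k<\min(T,N)$ and take expectations. Fatou's lemma gives "$\le$". If $\mathcal D<\infty$, then $\mathbb E_\nu[|x_N|_S^2\,1\{T>N\}]\to0$, which gives equality.

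The second follows from (6), because $\{T\ge k\}\in\mathcal F_{k-1}$:
$$\mathcal D\ge c\sum_{t\ge0}\rho_V^{2t}\,\mathbb P_\nu(T\ge\nu+t). \tag{13}$$

### C. Information Rates and a Convex Program

For $X\succeq0$, put
$$\Psi(X)=CXC^T+\Sigma,\qquad f(X)=X-XC^T\Psi(X)^{-1}CX, \tag{14}$$
$$\mathcal I_V(X)=\frac12\log\frac{\det\Sigma^V\,\det\Psi(X)_{V|V^c}}{\det\Sigma}. \tag{15}$$
Here $X$ represents the attacker's uncertainty about $\hat x_k$. Schur complements are concave and monotone, so $f$ and $\mathcal I_V$ are concave and nondecreasing. Both are continuous. Also $f(X)\preceq X$, and $f(X)$ has the same range as $X$.

For a block matrix $Z=\begin{bmatrix}Y&\Gamma^T\\ \Gamma&\Pi\end{bmatrix}$ with $Y\in\mathbb R^{n\times n}$ and $\Pi\in\mathbb R^{p\times p}$, let $\mathcal X(Z)=[F\ \ B]\,Z\,[F\ \ B]^T$. Define
$$\mathcal Z(\delta)=\{Z\succeq0:\ \operatorname{tr}(H\Pi)\le\delta,\ \ Y\preceq f(\mathcal X(Z))\}, \tag{16}$$
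$$\mathcal E(\delta)=\inf_{Z\in\mathcal Z(\delta)}\ \max_{V\in\mathcal V_+}\big\{2\log\rho_V-\mathcal I_V(\mathcal X(Z))\big\}. \tag{17}$$
With $X=\mathcal X(Z)$, the last constraint in (16) is the linear matrix inequality $\begin{bmatrix}X-Y&XC^T\\ CX&\Psi(X)\end{bmatrix}\succeq0$. Thus (17) is a finite-dimensional convex program, and $\mathcal E$ is convex and nonincreasing.

## IV. Main Results

### A. Attacks on Arbitrary Sets of Sensors

**Theorem 1.** *Under the assumptions of Section II, for every $\delta>0$,*
$$\lim_{\tau\to\infty}\frac{\log\mathcal D^*(\delta,\tau)}{\tau}=\max\{\mathcal E(\delta),0\}. \tag{18}$$
*If $\mathcal E(\delta)<0$, then $\mathcal D^*(\delta,\tau)\le\tau^{c}$ for all large $\tau$.*

*Proof.* The lower bound is proved in Appendix A, and the upper bounds in Appendices B and C. ∎

**Corollary 1.1.** *Let $\delta^*=\inf\{\delta>0:\mathcal E(\delta)<0\}$, and suppose that $\delta^*<\infty$. The minimax damage grows exponentially in $\tau$ for $0<\delta<\delta^*$, and at most polynomially for $\delta>\delta^*$.*

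*Proof.* By monotonicity, $\mathcal E<0$ on $(\delta^*,\infty)$. If $\mathcal E(\delta)=0$ for some $\delta<\delta^*$, convexity would make $\mathcal E$ negative immediately to the right of $\delta$, contrary to the definition of $\delta^*$. So $\mathcal E>0$ on $(0,\delta^*)$. ∎

The lower bound comes from a statement about each individual defence.

**Lemma 1.** *Consider a defence that is $(\delta,\tau)$-admissible for some finite $\delta$. Let $X_k$ be the error covariance, under $\mathbb P_\infty$, of the best affine estimate of $\hat x_k$ from $y_0,\dots,y_{k-1}$. For $V\in\mathcal V_+$ and $\epsilon>0$, put*
$$\Delta=2\log\rho_V-\liminf_{N\to\infty}\frac1N\sum_{k<N}\mathcal I_V(X_k)-\epsilon .$$
*If $\Delta>1/\tau$, the worst-case damage is at least $c_\epsilon e^{\tau\Delta}/\tau$. The constant $c_\epsilon>0$ depends only on $\epsilon$ and the system matrices.*

*Proof.* See Appendix A. ∎

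**Remark 2.** The rate $\mathcal I_V$ is a divergence of the attack-free law from the attacked law. The KLD that governs the mean delay in [1] has its arguments in the opposite order.

### B. Attacks on All Sensors

In the rest of this section $\mathcal V=\{\{1,\dots,m\}\}$, as in [1]. Then $\rho_V=\rho>1$ is the spectral radius of $A$, and
$$\mathcal I_V(X)=\mathcal I(X)=\tfrac12\log\big(\det\Psi(X)/\det\Sigma\big).$$
Maximizing $\mathcal I(\mathcal X(Z))$ over $\mathcal Z(\delta)$ is the capacity program of [15], [16], written for inputs that may use the current measurement. The condition $\mathcal E(\delta)<0$ says that its value exceeds $2\log\rho$. Define
$$G(z)=\Sigma^{-1/2}C(zI-A_o)^{-1}B\big[I+L(zI-A_c)^{-1}B\big]H^{-1/2},\qquad \kappa=\|G\|_{H_\infty}^2. \tag{19}$$

**Theorem 2.** *Suppose that the attacker replaces all sensors and that $\rho>1$. Then $\delta^*<\infty$ and $0<\kappa<\infty$. For every $\delta>\delta^*$,*
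$$\lim_{\tau\to\infty}\frac{\mathcal D^*(\delta,\tau)}{\log\tau}=\frac2\kappa. \tag{20}$$

*Proof.* See Appendix D. ∎

**Remark 3.** When the budget crosses a positive $\delta^*$, the damage falls from $e^{\Theta(\tau)}$ to $\Theta(\log\tau)$. Any further budget has no first-order effect. The defence that attains (20) uses its ordinary watermark only to become suspicious. It then confirms the attack with a probe of energy about $(2/\kappa)\log\tau$. Without an attack, such probes are so rare that their average cost vanishes.

### C. Independent and Identically Distributed Watermarks

Let $e_k$ be private iid $\mathcal N(0,\Sigma_e)$ vectors, with $\Sigma_e$ fixed. Assume that $F$ is stable, which is equivalent to the stability of $(I-KC)A_c$ assumed in [1]. The recursion
$$X_0=0,\qquad X_{k+1}=Ff(X_k)F^T+B\Sigma_eB^T \tag{21}$$
is then nondecreasing and bounded. Call its limit $X_e$. Let $\mathcal D_e(\tau)$ be the infimum of the worst-case damage over all alarm rules that meet the second constraint in (8).

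**Theorem 3.** *Suppose that the attacker replaces all sensors, that $\rho>1$, and that $F$ is stable. Then*
$$\lim_{\tau\to\infty}\frac{\log\mathcal D_e(\tau)}\tau=\max\{2\log\rho-\mathcal I(X_e),0\}.$$
*There is $c>0$ such that $\mathcal D_e(\tau)\ge\tau^{c}$ for all large $\tau$. If $\mathcal I(X_e)>2\log\rho$, then $\mathcal D_e(\tau)$ is also bounded above by a power of $\tau$ for large $\tau$.*

*Proof.* See Appendix E. ∎

## V. Numerical Examples

All values below are computed from closed forms.

### A. Critical Budget and Optimal Damage

Take $A=2I_n$, $B=C=R=U=I_n$ and $Q=W=0.8I_n$, with all sensors attacked. Then $P=S=4I$, $\Sigma=H=5I$, $A_c=A_o=0.4I$ and $F=0.08I$.

By orthogonal invariance and convexity, the blocks of $Z$ may be taken to be multiples of the identity. For such blocks, $\sqrt X\le0.08\sqrt{f(X)}+\sqrt\Pi$, and equality is attainable. The condition $\mathcal I>2\log2$ reads $1+X/5>2^{4/n}$. Hence
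$$\delta^*=25n\,(2^{4/n}-1)(1-0.08\cdot2^{-2/n})^2. \tag{22}$$
This equals $360.15$ for $n=1$ and about $89.0$ for $n=4$.

Here $G(z)=\frac{z-2}{5(z-0.4)^2}I$, whose modulus on the unit circle peaks at $z=1$. So $\mathcal D^*\sim6.48\log\tau$ for every $\delta>\delta^*$.

### B. Equal KLD, Different Damage

Keep $n=4$ and let $\delta=200$, which allows $\operatorname{tr}\Sigma_e=40$. For this plant, the KLD of the optimal CUSUM test in [1, Theorem 2] depends on $\Sigma_e$ only through its trace.

For $\Sigma_e=10I$ we have $\mathcal I(X_e)\ge2\log3$, so the least damage is polynomial in $\tau$. For a rank-one $\Sigma_e$ of trace $40$, the matrix $X_e$ has a single nonzero eigenvalue, which is at most $40.032$. Then $\mathcal I(X_e)<1.1$, and every detector suffers damage at least $e^{0.28\tau}$ for large $\tau$.

### C. An Honest Sensor That Leaks the Watermark

Take $A=\operatorname{diag}(2,0)$, $B=(1,1)^T$, $C=R=I$, $Q=0.8I$ and $\mathcal V=\{\{1\}\}$. Then $\Sigma=\operatorname{diag}(5,1.8)$, $\Sigma^V=1.8$ and $\rho_V=2$. Without an attack,
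$$\hat x^{(1)}_{k+1}=0.4\hat x^{(1)}_k+1.6y_k^{(1)}+u_k .$$
The honest reading $y^{(2)}_{k+1}$ equals $u_k$ plus white noise of variance $1.8$. Using it in place of $u_k$ predicts $y^{(1)}_{k+1}$ with error variance at most $5+1.8/0.84=50/7$.

Thus $\mathcal I_V(X_k)\le\frac12\log(10/7)$ for every defence. By Lemma 1, the damage is at least $e^{1.2\tau}$ for large $\tau$, whatever the budget. If the second sensor is removed, Theorem 2 applies and a finite budget gives logarithmic damage.

## VI. Conclusion

For unstable LQG systems under persistent sensor replacement, one convex program determines the exponential growth rate of the least damage before detection. When all sensors are replaced, it gives a critical budget above which the least damage is asymptotic to $(2/\kappa)\log\tau$.

We have not determined the subexponential behaviour at the critical budget, or the exact order of the damage above it when only some sensors are replaced. Intermittent attacks and limits on input amplitude are outside our model.

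## Appendix A: Proof of Lemma 1 and of the Lower Bound in Theorem 1

We use the following statistic here and in the later appendices. Let $r_k$ be a prediction residual of $\bar y_k$ that has mean zero and covariance $\Psi_k=\Psi(X_k)$ under $\mathbb P_\infty$. For $k\ge\nu$, put
$$\lambda_k^{V,\nu}=\log\frac{\phi(\gamma_k;\Sigma)\,\phi(r_k^{V^c};(\Psi_k)_{V^c})}{\phi(\check\gamma_k^\nu;\Sigma^V_{k-\nu})\,\phi(r_k;\Psi_k)}. \tag{23}$$
Expanding the densities gives
$$\lambda_k^{V,\nu}=\mathcal I_V(X_k)-\frac12\log\frac{\det\Sigma^V}{\det\Sigma^V_{k-\nu}}+\frac12\big(N^{\nu}_{1,k}+N_{2,k}-N_{3,k}\big). \tag{24}$$
Here $N^\nu_{1,k}$, $N_{2,k}$ and $N_{3,k}$ are the centred squared norms of three whitened vectors. These are, in order, $\check\gamma^\nu_k$, the residual of $r_k^V$ after linear regression on $r_k^{V^c}$, and $\gamma_k$. The logarithm in (24) is nonnegative and tends to zero as $k-\nu\to\infty$.

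*Proof of Lemma 1.* Let $r_k$ be $\bar y_k$ minus its best affine prediction from earlier measurements, with coefficients computed under $\mathbb P_\infty$. Its covariance is $\Psi(X_k)$, because $\gamma_k$ is independent of $\mathcal F_{k-1}$.

Let the attacker draw $z_k$ from the conditional density $\phi(r_k;\Psi_k)/\phi(r_k^{V^c};(\Psi_k)_{V^c})$. This uses only received data. For onset $\nu$, the laws $\mathbb P_\infty$ and $\mathbb P_\nu$ are equivalent on $\mathcal F_k$, and $\log(d\mathbb P_\infty/d\mathbb P_\nu)=\sum_{j=\nu}^k\lambda_j^{V,\nu}$.

Fix $N$ and set $\alpha_{-1}=1$. For $\nu<N$, let $\sigma_\nu$ be the smaller of $N-1$ and the first alarm time at or after $\nu$. The intervals $[\nu,\sigma_\nu]$ with $\alpha_{\nu-1}=1$ partition $\{0,\dots,N-1\}$. Let $\bar{\mathcal D}$ be the worst-case damage. By (13) and a change of measure at $\sigma_\nu$,
$$\bar{\mathcal D}\ge c\,\mathbb E_\nu\big[\alpha_{\nu-1}\rho_V^{2(\sigma_\nu-\nu+1)}\big]=c\,\mathbb E_\infty\Big[\alpha_{\nu-1}\exp\sum_{k=\nu}^{\sigma_\nu}(2\log\rho_V-\lambda_k^{V,\nu})\Big].$$
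Put $n_N=\mathbb E_\infty\sum_{\nu<N}\alpha_{\nu-1}$. Sum over $\nu<N$, and apply Jensen's inequality to the probability measure $\alpha_{\nu-1}\,d\mathbb P_\infty/n_N$ on pairs consisting of an onset and an outcome. This gives
$$N\bar{\mathcal D}\ge c\,n_N\exp\Big\{\frac1{n_N}\Big(2N\log\rho_V-\mathbb E_\infty\sum_{\nu<N}\alpha_{\nu-1}\sum_{k=\nu}^{\sigma_\nu}\lambda_k^{V,\nu}\Big)\Big\}. \tag{25}$$

Each $k<N$ occurs exactly once in the double sum. The terms $N_{2,k}$ and $N_{3,k}$ do not depend on $\nu$, so they contribute zero in expectation. For the remaining random term,
$$\sum_{k=\nu}^{\sigma_\nu}\tfrac12N^\nu_{1,k}\le\epsilon(\sigma_\nu-\nu+1)+\sup_{t\ge0}\sum_{j<t}\big(\tfrac12N^\nu_{1,\nu+j}-\epsilon\big).$$
The supremum is that of a random walk with negative drift and exponential moments. It is independent of $\mathcal F_{\nu-1}$, and its mean $b_\epsilon$ is finite and depends only on $\epsilon$ and $|V^c|$. The expectation in (25) is therefore at most $\sum_{k<N}\mathcal I_V(X_k)+\epsilon N+b_\epsilon n_N$. With $s_N=N/n_N$, we obtain
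$$\bar{\mathcal D}\ge\frac{c\,e^{-b_\epsilon}}{s_N}\exp\Big\{s_N\Big(2\log\rho_V-\frac1N\sum_{k<N}\mathcal I_V(X_k)-\epsilon\Big)\Big\}.$$
By (8), $\liminf s_N\ge\tau$. The function $s\mapsto e^{s\Delta}/s$ increases for $s\ge1/\Delta$. Letting $N\to\infty$ along a subsequence that attains the lower limit in $\Delta$ proves the lemma. ∎

*Proof of the lower bound in (18).* Fix an admissible defence. Let $Z_k$ be the error covariance of the best affine estimate of $(\hat x_k,e_k)$ from $y_0,\dots,y_k$. The linear estimation update and (7) give
$$Y_k=f(X_k),\qquad X_{k+1}=\mathcal X(Z_k),\qquad \operatorname{tr}(H\Pi_k)\le\mathbb E_\infty|e_k|_H^2,\qquad \operatorname{tr}Y_k\le\mathbb E_\infty|x_k|^2 .$$

The averages of $\mathbb E_\infty|x_k|^2$ are bounded, so $\mathbb E_\infty|x_N|^2$ is bounded along some sequence $N\to\infty$. Along it, (10) shows that the averages of $\mathbb E_\infty|e_k|_H^2$ have upper limit at most $\delta$. Hence the averages $\bar Z_N=N^{-1}\sum_{k<N}Z_k$ have a limit point $Z$ with $\operatorname{tr}(H\Pi)\le\delta$.

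Since $X_0=0$, we have $N^{-1}\sum_{k<N}X_k\preceq\mathcal X(\bar Z_N)$. Concavity, monotonicity and continuity now give $Z\in\mathcal Z(\delta)$ and
$$\liminf_N\frac1N\sum_{k<N}\mathcal I_V(X_k)\le\mathcal I_V(\mathcal X(Z))\quad\text{for every }V.$$
So some $V\in\mathcal V_+$ has $\Delta\ge\mathcal E(\delta)-\epsilon$. Lemma 1 gives the bound when $\mathcal E(\delta)>0$. Otherwise it suffices that $\mathcal D^*\ge c$, by (13). ∎

## Appendix B: The Block Watermark

We first show that every feasible $Z$ can be approached when the attacker initially knows everything.

**Lemma 2.** *For $Z\in\mathcal Z(\delta)$ there are matrices $Z_i\succeq0$ with $Z_i\to Z$ and $Y_i\preceq f(X_i)$, where $X_0=0$ and $X_{i+1}=\mathcal X(Z_i)$.*

*Proof.* Let $X=\mathcal X(Z)$, and let $\mathcal R$ be the reachable subspace of $(F,B)$. By (3), $F$ and $A_o$ induce the same stable map $\bar F$ on $\mathbb R^n/\mathcal R$. As $Y\preceq X$, the image $\bar X$ of $X$ on this quotient satisfies $\bar X\preceq\bar F\bar X\bar F^T$. So $\bar X=0$, and the range of $X$ lies in $\mathcal R$.

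Put $X_0^\circ=0$, $Z_i^\circ=\operatorname{diag}(f(X_i^\circ),I)$ and $X_{i+1}^\circ=\mathcal X(Z_i^\circ)$. Since $f$ preserves ranges, $X_n^\circ$ has range $\mathcal R$. Hence $X_n^\circ\succeq\epsilon_0X$ for some $\epsilon_0\in(0,1)$. Define
$$s_j=1-(1-\epsilon_0)^j,\qquad Z_{jn+i}=s_jZ+(1-s_j)Z_i^\circ\qquad(j\ge0,\ 0\le i<n).$$
Then $X_{jn+i}\succeq s_jX+(1-s_j)X_i^\circ$. For $i\ge1$ this is an equality. For $i=0$ and $j\ge1$ it follows from $s_{j-1}+(1-s_{j-1})\epsilon_0=s_j$. Concavity and monotonicity of $f$ give $Y_{jn+i}\preceq f(X_{jn+i})$. Finally, $s_j\to1$. ∎

Divide time into blocks of length $\ell$, and index the steps of a block by $i=0,\dots,\ell-1$. Given a sequence as in Lemma 2, start each block with $\xi_0=0$ and compute
$$r_i=C\xi_i+\gamma_i,\qquad \xi_i^+=\xi_i-X_iC^T\Psi_i^{-1}r_i,\qquad \xi_{i+1}=F\zeta_i+B\tilde e_i, \tag{26}$$
where $\Psi_i=\Psi(X_i)$.

The pair $(\zeta_i,\tilde e_i)$ is drawn as follows. Consider the Gaussian model in which $(\zeta,\tilde e)\sim\mathcal N(0,Z_i)$ and $\eta\sim\mathcal N(0,f(X_i)-Y_i)$ are independent. Using fresh private randomness, draw $(\zeta_i,\tilde e_i)$ from the conditional law of $(\zeta,\tilde e)$ given $\zeta+\eta=\xi_i^+$. Put $\eta_i=\xi_i^+-\zeta_i$.

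We call $\tilde e_i$ the *block watermark*. All these variables are fixed causal linear functions of the block's innovations and of private Gaussian noise. From now on, (23) is formed with these $r_i$ and $X_i$.

**Lemma 3.** *Suppose that the watermark in a block is $\tilde e_i+o_i$, where the offsets $o_i$ are determined before the block. Condition on the defender's information before the block.*

*(a) Under $\mathbb P_\infty$, the $r_i$ are independent $\mathcal N(0,\Psi_i)$ vectors, and $\tilde e_i\sim\mathcal N(0,\Pi_i)$.*

*(b) Under every attack on $V$ whose onset $\nu$ is no later than the start of the block, $\exp\sum_i\lambda_i^{V,\nu}$ has mean one.*

*Proof.* Let $\mathcal G_i$ be generated by the information before the block and by $(\bar y_j,\eta_j)_{j<i}$. Put $\bar x_i=\hat x_i-\xi_i$. By (7) and (26),
$$r_i=\bar y_i-C\bar x_i,\qquad \bar x_{i+1}=F(\bar x_i+X_iC^T\Psi_i^{-1}r_i+\eta_i)+A_cK\bar y_i+Bo_i .$$
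So $\bar x_i$ is $\mathcal G_i$-measurable.

For (b), weight the conditional law $\mathbb P_\nu$ by $\exp\sum_{j<i}\lambda_j^{V,\nu}$. We claim that the result is a probability measure under which $\xi_i\sim\mathcal N(0,X_i)$ is independent of $\mathcal G_i$. This is clear for $i=0$.

Assume it for $i$. Given the defender's past, $\bar y_i$ has law $\phi(\check\gamma_i^\nu;\cdot)\,d\bar y^{V^c}\mu(d\bar y^V\mid\cdot)$, where $\mu$ depends only on received data. The additional weight $e^{\lambda_i^{V,\nu}}$ cancels the density of $\check\gamma_i^\nu$. The weighted law of $(\xi_i,\bar y_i)$ given $\mathcal G_i$ is therefore
$$\left[\frac{\phi(r-C\xi;\Sigma)\,\mathcal N(0,X_i)(d\xi)}{\phi(r;\Psi_i)}\right]\phi(r^{V^c};(\Psi_i)_{V^c})\,d\bar y^{V^c}\,\mu(d\bar y^V\mid\cdot),\qquad r=\bar y-C\bar x_i .$$
By Bayes' formula, the bracket equals $\mathcal N(X_iC^T\Psi_i^{-1}r,f(X_i))(d\xi)$. This holds for every $r$, so $\mu$ may be singular.

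The total mass is thus one, and $\xi_i^+\sim\mathcal N(0,f(X_i))$ is independent of $(\mathcal G_i,\bar y_i)$. By construction, $(\zeta_i,\tilde e_i)\sim\mathcal N(0,Z_i)$ is then independent of $\mathcal G_{i+1}$. This proves the claim for $i+1$, and hence (b).

The same computation with $V=\emptyset$, for which all weights equal one, proves (a). ∎

## Appendix C: Proof of the Upper Bounds in Theorem 1

Fix $\mathcal E'>\mathcal E(\delta)$ and put $\beta_V=2\log\rho_V-\mathcal E'$ for $V\in\mathcal V_+$. Choose $Z\in\mathcal Z(\delta)$ with $\mathcal I_V(\mathcal X(Z))>\beta_V$ for all these $V$. Multiplying $Z$ by a constant slightly below one preserves these properties and makes $\operatorname{tr}(H\Pi)<\delta$. By Lemma 2, for all small $\epsilon>0$ and all large $\ell$,
$$\frac1\ell\sum_{i<\ell}\operatorname{tr}(H\Pi_i)<\delta,\qquad \frac1\ell\sum_{i<\ell}\mathcal I_V(X_i)>\beta_V+2\epsilon\quad(V\in\mathcal V_+). \tag{27}$$
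Fix such $\epsilon$ and $\ell$, and use the block watermark. By (10) and Lemma 3(a), it meets the cost constraint.

For each $\nu$, let $\nu'$ be the first block start at or after $\nu$. Given $b\ge1$, raise an alarm at time $k$ in any of the following cases.

1. The time $k$ ends a block, and $\sum_{j=\nu'}^k(\beta_V-\lambda_j^{V,\nu})\ge b$ for some $V\in\mathcal V_+$ and some $\nu$ with $\nu'\le k$.
2. $|u_k|^2+|\bar y_k|^2\ge b$.
3. The time $k$ is a multiple of $\lceil(1+\epsilon)\tau\rceil$.

*False alarms.* Let $t=k-\nu'+1$. By (27), the deterministic terms of (24), summed over $[\nu',k]$, total at least $(\beta_V+\epsilon)t-c$. Under $\mathbb P_\infty$, each of the three sequences $N^\nu_{1},N_2,N_3$ is iid and centred chi-squared. By Hölder's inequality, the sum of the random terms has moment generating function at most $e^{cs^2t}$ at $-s$, for small $s>0$.

For given $V$ and $\nu$, case 1 therefore has probability at most $c\,e^{-sb-s\epsilon t+cs^2t}$. At most $\ell$ values of $\nu$ give the same $t$. For a fixed small $s$, the total is at most $ce^{-sb}$.

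Under $\mathbb P_\infty$, the vector $(x_k,u_k,y_k)$ is centred Gaussian with covariance bounded in $k$, since $A_c$ is stable. So case 2 obeys a bound of the same form. Taking $b=c_0\log\tau$, with a large constant $c_0$, makes the defence admissible for large $\tau$.

*Survival of an attack.* Let $V\in\mathcal V_+$. On $\{T\ge\nu+t\}$, case 1 does not occur at the last block end before $\nu+t$. The complete blocks in $[\nu,\nu+t)$ contain at least $t-2\ell$ steps. Lemma 3(b), applied block by block, and Markov's inequality give
$$\mathbb P_\nu(T\ge\nu+t)\le c\,e^{b-\beta_Vt}.$$

*Growth of the state.* Choose $K_V$ so that $A-K_VC_{V^c}$ has spectral radius $\rho_V$. We have
$$x_{k+1}=(A-K_VC_{V^c})x_k+K_V\bar y_k^{V^c}+Bu_k+w_k-K_Vv_k^{V^c}.$$
For $\nu\le k<T$, both $|\bar y_k|$ and $|u_k|$ are at most $\sqrt b$. For $V\in\mathcal V_+$, any $\bar\rho>\rho_V$ and any $q>2$, it follows that
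$$\|x_{\nu+t}1\{T\ge\nu+t\}\|_q\le c\sqrt b\,\bar\rho^{\,t}.$$
Let $\mathcal E''>\mathcal E'$. Take $\bar\rho$ close to $\rho_V$ and $q$ large. Hölder's inequality then gives
$$\mathbb E_\nu\big[|x_{\nu+t}|^21\{T\ge\nu+t\}\big]\le c\,b\,\bar\rho^{\,2t}\,\mathbb P_\nu(T\ge\nu+t)^{1-2/q}\le c\,b\,e^be^{\mathcal E''t}.$$
For $V\notin\mathcal V_+$, the powers of $A-K_VC_{V^c}$ grow at most polynomially. The same expectation is then at most $cb(1+t)^{2n}$.

By case 3, $T-\nu\le(1+\epsilon)\tau$. Summing over $t$, and adding the input cost of at most $cb\tau$, yields
$$\mathcal D\le\tau^c\exp\big((1+\epsilon)\tau\max\{\mathcal E'',0\}\big).$$
Letting $\epsilon\downarrow0$ and $\mathcal E''\downarrow\mathcal E(\delta)$ proves (18). If $\mathcal E(\delta)<0$, choosing $\mathcal E''<0$ gives the polynomial bound. ∎

## Appendix D: Proof of Theorem 2

Put $h=\log\tau$.

### 1. The constants

An unstable mode of the plant is both reachable and observable, so $C(zI-A)^{-1}B\not\equiv0$. State feedback and output injection multiply a transfer matrix by invertible rational factors. Hence the stable transfer matrix $G$ is nonzero, and $0<\kappa<\infty$.

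For the same reason, there is a least $j_0$ with $CF^{j_0}B\ne0$. Let $Y=t\sum_{j<j_0}F^jB(F^jB)^T$ and $Z=\operatorname{diag}(Y,tI)$. Then $\mathcal X(Z)=Y+tF^{j_0}B(F^{j_0}B)^T$. Since $CY=0$, we get $f(\mathcal X(Z))\succeq f(Y)=Y$. Also $\mathcal I(\mathcal X(Z))\to\infty$ as $t\to\infty$. Thus $\delta^*<\infty$.

### 2. Lower bound

Fix an admissible defence and an integer $t\ge1$. By (8) and Markov's inequality for time averages, there is an onset $\nu$ with
$$\mathbb E_\infty J_\nu\le3(J^*+\delta),\qquad \mathbb P_\infty(T<\nu+t)\le3t/\tau .$$
Let the $z_k$ be iid $\mathcal N(0,\Sigma)$, and put $\chi_k=\sum_{j=\nu}^k|\gamma_j|^2_{\Sigma^{-1}}$. On $\mathcal F_k$,
$$\frac{d\mathbb P_\nu}{d\mathbb P_\infty}=\prod_{j=\nu}^k\frac{\phi(z_j;\Sigma)}{\phi(\gamma_j;\Sigma)}\le e^{\chi_k/2}.$$
Therefore, for every $s\ge0$,
$$\mathbb P_\nu(T<\nu+t,\ \chi_T\le s)\le3t\,e^{s/2-h}. \tag{28}$$

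Take $t=\lceil\sqrt h\rceil$ and $\sigma=\min(T,\nu+t)$. We may assume that $\mathcal D\le2h/\kappa$. Then (13) gives $\mathbb P_\nu(T\ge\nu+t)\to0$. Using (28) with $s=2(1-\epsilon)h$, for arbitrary $\epsilon>0$, we obtain $\mathbb E_\nu\chi_\sigma\ge(2-o(1))h$.

Put $a_k=H^{1/2}(u_k-Lx_k)$. For $k\ge\nu$,
$$\begin{aligned}x_{k+1}&=A_cx_k+BH^{-1/2}a_k+w_k,& u_k&=Lx_k+H^{-1/2}a_k,\\ \hat x_{k+1}&=A_o\hat x_k+AKz_k+Bu_k,& \gamma_k&=z_k-C\hat x_k.\end{aligned} \tag{29}$$
This system is stable. Its transfer matrix from $a$ to $\Sigma^{-1/2}\gamma$ is $-G$, which is strictly causal. So on every sample path,
$$\sqrt{\chi_\sigma}\le\Big(\kappa\sum_{k=\nu}^{\sigma-1}|a_k|^2\Big)^{1/2}+c\Big(|x_\nu|^2+|\hat x_\nu|^2+\sum_{k=\nu}^{\nu+t}(|z_k|^2+|w_k|^2)\Big)^{1/2}.$$
Taking $L^2$ norms and using (12) gives $\sqrt{(2-o(1))h}\le\sqrt{\kappa\mathcal D}+c\sqrt t$. Hence $\mathcal D\ge(2/\kappa-o(1))h$, uniformly over admissible defences.

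### 3. Construction of the defence

Fix $\epsilon\in(0,1)$. As $\mathcal E(\delta)<0$, the argument for (27) gives a number $\beta>2\log\rho$ and a block watermark with the following property. For all large $\ell$, its average cost is below $\delta$, and $\sum_{i<\ell}\mathcal I(X_i)>\beta\ell$.

*Probes.* Let $\mathcal T$ be the block Toeplitz matrix that maps $\ell$ inputs of $G$ to $\ell$ outputs, from zero initial state. Let $d$ count its singular values whose square is at least $\kappa/(1+\epsilon)$.

We have $d\ge c_\epsilon\ell$ for large $\ell$, with $c_\epsilon>0$ independent of $\ell$. Indeed, the steady-state map on $\ell$-periodic inputs is block circulant, and its singular values are those of $G$ at the $\ell$th roots of unity. By continuity, a positive fraction of them pass the threshold. The circulant differs from $\mathcal T$ by the response to an initial state, which has rank at most $2n$.

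A *probe of energy $\omega$* is a private centred Gaussian vector $a=(a_i)_{i<\ell}$, drawn at the start of a block. Its covariance is $\omega/d$ times the projection onto the span of these $d$ right singular vectors, so $\mathbb E|a|^2=\omega$.

Anderson's inequality [20] says that a centred Gaussian measure gives a centred ball at least as much mass as any translate of that ball. Hence, for every fixed vector $\psi$,
$$\mathbb P(|\psi-\mathcal Ta|^2\le s)\le\mathbb P\Big(\frac{\chi^2_d}{d}\le\frac{(1+\epsilon)s}{\kappa\omega}\Big), \tag{30}$$
where $\chi_d^2$ is a chi-squared variable with $d$ degrees of freedom.

*Parameters.* Put
$$\vartheta=e^{-\beta\ell},\qquad p_2=\mathbb P\Big(\frac{\chi_d^2}d\le\frac1{1+\epsilon}\Big),\qquad p_3=\mathbb P\Big(\frac{\chi_d^2}d\le\frac{16}{\kappa c_3}\Big),\qquad \bar p=\max(p_2,p_3).$$
The Chernoff bound gives $\mathbb P(\chi_d^2\le sd)\le(es)^{d/2}$. So we can choose $c_3$, independently of $\ell$, such that $p_3\le\vartheta$ for all large $\ell$. Since $\bar p\to0$ as $\ell\to\infty$, we can then fix $\ell$ so large that also
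$$\frac{c_3\bar p}{1-\bar p}\le\epsilon,\qquad \beta':=\beta-\frac{\log3}{\ell}>2\log\rho .$$

Let $\Lambda^\circ$ be the sum of (23) over one block. It does not depend on $\nu$, since $V^c$ is empty. Under $\mathbb P_\infty$ its mean exceeds $\beta\ell$, and it has exponential moments. Fix $s_0>0$ with $\mathbb E_\infty e^{s_0(\beta\ell-\Lambda^\circ)}<1$. Only the following parameters depend on $h$:
$$M=\lceil\log h\rceil,\qquad h_1=\frac4{s_0}\log M,\qquad \omega_1=M^3,\qquad\omega_2=\frac{2(1+\epsilon)^4h}{\kappa},\qquad\omega_3=c_3h .$$
All statements below are for large $h$, and all $o(\cdot)$ terms are uniform over attacks.

*Controller.* Call $\gamma_k$ *large* if $|\gamma_k|_{\Sigma^{-1}}>M$. Let $\gamma_k^{\rm L}=\gamma_k1\{\gamma_k\text{ large}\}$, with $\gamma_k^{\rm L}=0$ for $k<0$. The controller postpones its reaction to large innovations by $M$ steps:
$$u_k=L\hat x_k^\circ+\tilde e_k+H^{-1/2}a_k,\qquad \hat x_k^\circ=\hat x_{k|k}-\sum_{j=k-M+1}^kA^{k-j}K\gamma_j^{\rm L}. \tag{31}$$

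Each block has a mode in $\{0,1,2,3\}$. We start in mode 0, with a statistic $g=0$.

- In mode 0, $a=0$ and $\tilde e$ is the block watermark, set to zero from the first large innovation of the block onwards. Let $\Lambda=\Lambda^\circ$ if the block has no large innovation, and $\Lambda=0$ otherwise. At the end of the block, replace $g$ by $\min\{h_1,\max\{0,g+\beta\ell-\Lambda\}\}$. The next mode is 1 if now $g=h_1$, and 0 otherwise.
- In mode $j\ge1$, $\tilde e=0$, $a$ is a probe of energy $\omega_j$, and $g$ stays at $h_1$. The next mode is 0 if the sum of $|\gamma_k|^2_{\Sigma^{-1}}$ over the block is at most $M^2$. Otherwise it is $\min(j+1,3)$.

*Alarm.* An alarm is raised whenever the running sum of $|\gamma_k|_{\Sigma^{-1}}^2$ over the current block exceeds $2(1+\epsilon)h$. Alarms do not affect the controller.

### 4. Admissibility

Under $\mathbb P_\infty$ the innovations are iid, whatever the modes. The alarm probability at each step is at most $\mathbb P(\chi^2_{m\ell}>2(1+\epsilon)h)\le e^{-h}$.

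The values of $\Lambda$ in successive mode-0 blocks are iid. Since large innovations have vanishing probability, $\mathbb E_\infty e^{s_0(\beta\ell-\Lambda)}\le1$. The statistic $g$ is at most the largest backward partial sum of the increments $\beta\ell-\Lambda$, the empty sum included. By the maximal inequality for nonnegative supermartingales, the $j$th mode-0 block therefore ends with $g=h_1$ with probability at most $e^{-s_0h_1}=M^{-4}$. Mode-1 probes thus cost at most $1/M$ per block on average.

A block can have mode 2 or 3 only if the innovation energy of the preceding block exceeds $M^2$. This has probability at most $ce^{-M^2/4}$. Since $h\le e^M$, these probes cost $o(1)$ per block. For every fixed $q\ge1$, we also have
$$\sum_{j=k-M+1}^k\|A^{k-j}K\gamma_j^{\rm L}\|_q\le e^{cM-M^2/(4q)}=o(1)\quad\text{under }\mathbb P_\infty. \tag{32}$$

By Minkowski's inequality and (10), the cost constraint holds. The same estimates give $\mathbb E_\infty|e_k|^2\le cM^3$ at every time. As $A_c$ is stable, $\sup_\nu\mathbb E_\infty|x_\nu|^2\le cM^3=o(h)$.

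### 5. Tail of the delay

Consider a block that starts at or after $\nu$, and condition on the past.

In mode 0, until a large innovation occurs, (31) has the form required in Lemma 3. The offsets come from large innovations before the block. Hence $\mathbb E_\nu[e^\Lambda1\{\text{no large innovation}\}]\le1$, and so $\mathbb E_\nu e^\Lambda\le2$.

For the other modes, note that
$$\hat x_k^\circ=A\hat x_{k-1}^\circ+Bu_{k-1}+K(\gamma_k-\gamma_k^{\rm L})+A^MK\gamma_{k-M}^{\rm L}.$$
During a probe block, (29) therefore holds with $\hat x^\circ$ in place of $x$, and with the last two terms above in place of the process noise. The first of these terms is $O(M)$. The second is determined before the block, because $M\ge\ell$.

By linearity, the stacked vector $(\Sigma^{-1/2}\gamma_i)_{i<\ell}$ is within distance $cM$ of $\psi-\mathcal Ta$, where $\psi$ depends only on the past and on the block's fake data. All sensors are replaced, so $\psi$ is conditionally independent of $a$. Now (30) has two consequences.

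- A probe block is followed by mode 0 with probability $o(1)$, since this requires $|\psi-\mathcal Ta|^2\le cM^2$ while $\omega_j\ge M^3$.
- A block of mode $j\in\{2,3\}$ passes without an alarm with probability at most $p_j$, since this requires $|\psi-\mathcal Ta|^2\le2(1+\epsilon)^2h$.

Define $\Phi$ at each block start as follows. It is zero if an alarm has occurred since $\nu$. Otherwise it is $e^{h_1-g}$ in mode 0, and $\vartheta^j$ in mode $j\ge1$. The conditional mean of the next value of $\Phi$ is at most
$$2\vartheta\Phi+\vartheta\ \text{ in mode 0},\qquad \vartheta^{j+1}+o(1)\ \text{ in mode } j\in\{1,2\},\qquad p_3\vartheta^3+o(1)\ \text{ in mode 3}.$$
Each bound is at most $3\vartheta\Phi$. Before the alarm, $\vartheta^3\le\Phi\le e^{h_1}$. Markov's inequality gives
$$\mathbb P_\nu(T>\nu+t)\le c\,M^{4/s_0}e^{-\beta't}. \tag{33}$$

### 6. The damage

We apply (12) with $u_k-Lx_k=H^{-1/2}a_k+\tilde e_k-L(x_k-\hat x_k^\circ)$. The block watermark is switched off by a large innovation, so $\|\tilde e_k\|_q\le cM$. For $k\ge\nu$,
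$$x_k-\hat x_k^\circ=A^{k-\nu}(x_\nu-\hat x_\nu)+\sum_{j=\nu}^{k-1}A^{k-1-j}w_j-\sum_{j=\nu}^kA^{k-j}K\gamma_j+\sum_{j=k-M+1}^kA^{k-j}K\gamma_j^{\rm L}.$$
The terms with $j<\nu$ are covered by (32). For $k<\nu+M$, the large innovations with $j\ge\nu$ cancel between the last two sums. For any $k<T$, every innovation in $[\nu,k]$ is $O(\sqrt h)$. Thus, for $\bar\rho>\rho$,
$$\|(x_{\nu+t}-\hat x^\circ_{\nu+t})1\{T>\nu+t\}\|_q\le c\bar\rho^{\,t}\big(M+\sqrt h\,1\{t\ge M\}\big).$$

Choose $\bar\rho$ and $q$ such that $\beta''=(1-2/q)\beta'-2\log\bar\rho>0$. Hölder's inequality and (33) give
$$\mathbb E_\nu\sum_{k=\nu}^{T-1}\big(1+|\tilde e_k|^2+|x_k-\hat x_k^\circ|^2\big)\le cM^{4/s_0}\big(M^2+he^{-\beta''M}\big)=o(h). \tag{34}$$

It remains to bound the probe energy. Given the past, a block of mode $j$ has mean probe energy $\omega_j$. By (33), the mode-1 blocks contribute at most $cM^{3+4/s_0}=o(h)$. The mode of the last block that starts before $\nu$, if there is one, is decided by attack-free data. It is at least 2 with probability $o(1)$, so that block contributes $o(h)$.

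Among the later blocks, the $i$th one of mode at least 2 is started without a previous alarm since $\nu$ with probability at most $\bar p^{\,i-1}$. The first such block has mode 2, except on the event of probability $o(1)$ just mentioned. Therefore
$$\mathbb E_\nu\sum_{k=\nu}^{T-1}|a_k|^2\le\omega_2+\frac{\bar p}{1-\bar p}\max(\omega_2,\omega_3)+o(h).$$
We may assume that $c_3\ge32/\kappa$, so that $\omega_3\ge\omega_2$. Combining this bound with (12), (34) and Minkowski's inequality yields
$$\mathcal D\le\Big(\frac{2(1+\epsilon)^4}\kappa+\epsilon+o(1)\Big)h$$
for every attack. Letting $\epsilon\downarrow0$ proves (20). ∎

## Appendix E: Proof of Theorem 3

For an iid watermark, the matrices in Appendix A are $Z_k=\operatorname{diag}(f(X_k),\Sigma_e)$, and $X_k$ obeys (21). Lemma 1 and (13) give the lower bound on the exponential rate.

The same sequence satisfies $Y_k\preceq f(X_k)$, and its block watermark is exactly iid $\mathcal N(0,\Sigma_e)$. The averages of $\mathcal I(X_k)$ tend to $\mathcal I(X_e)$. The alarm rule and the estimates of Appendix C therefore give both upper bounds.

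For the polynomial lower bound, use the onset and the attack that led to (28). Since $F$ is stable, (7) gives $\mathbb E_\nu|\gamma_k|^2_{\Sigma^{-1}}\le c_1$ for all $k\ge\nu$. Take $t=\lfloor h/(4c_1)\rfloor$. Then $\mathbb P_\nu(\chi_{\nu+t-1}>h)\le1/4$. By (28) with $s=h$, we get $\mathbb P_\nu(T\ge\nu+t)\ge1/2$ for large $\tau$. Now (13) gives $\mathcal D\ge c\rho^{2t}$, which is at least a positive power of $\tau$. ∎
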